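# Depth Unties the Weights: The Critical Depth of Transformers on Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov inputs are a standard testbed for how transformers learn. Makkuva et al. (2025) showed that a single-layer transformer with tied embeddings can be trapped at the unigram distribution. They observed that deeper models escape, and left the role of depth open. We prove that wide transformers with Gaussian blocks and small embeddings have a sharp *critical depth*, and we compute it exactly. It depends on the data only through one angle, which measures irreversibility. Below this depth, gradient flow on all parameters converges to the unigram, however wide the model is. From this depth on it escapes, and on binary Markov chains it reaches nearly optimal loss. We also identify a universal depth beyond which no local minimum in a large ball around the initialization is appreciably worse than the bigram. With a vanishing penalty, this is exactly the depth needed to learn every Markov chain with positive transition probabilities. If each block has a small variance $v$, the universal depth is asymptotic to $0.6527\ldots/v$. The main tool is an exact formula for the angle of the numerical range of a product of random residual blocks.

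## 1 Introduction

Markov chains give a setting in which the optimal next-token predictor is known, so a failure of training can be told apart from a lack of data or capacity. Makkuva et al. (2025) found such a failure. When a binary chain switches often and the input and output embeddings are tied, a single-layer transformer has a bad local minimum at which it ignores its input. In their experiments one layer stayed there, whereas deeper models paused at the same loss and then learned the chain. They suggested that depth changes the curvature at these points. They left open the theory for deeper models, larger vocabularies and higher orders.

Later analyses of this trap and of tied training treat a reduced single-layer model (Makkuva et al., 2024) or a model with no blocks (Choi et al., 2026). Neither can detect an effect of depth. We therefore ask: *How deep must a randomly initialized, weight-tied transformer be in order to learn a Markov chain?*

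We answer by comparing two angles. The lag-one covariance of the data has its numerical range in a sector of the complex plane, and so does the Jacobian of a shallow network. The unigram is stable when the two half-angles sum to less than $\pi/2$. Each random block widens the network's sector. Once that sector ceases to fit in a half-plane, the shared embedding can move the logits in any direction, as two separate embeddings could.

Our contributions are the following:

- We compute the angle of a product of random residual blocks at every finite depth (Thm. 1).
- We prove a sharp transition for gradient flow on the full transformer, for any vocabulary and any Markov order (Thm. 2).
- We show that a universal depth removes the bad local minima near initialization, and that it is necessary and sufficient for learning all positive Markov chains (Thms. 3 and 4).

For GELU blocks of hidden width $4d$, the universal depth is:

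- $3$ with weight variance $1/\text{fan-in}$,
- $4$ with weight variance $2/(\text{fan-in}+\text{fan-out})$,
- $24$ with weight variance $1/(3\,\text{fan-in})$.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For a matrix or operator, $\operatorname{Re}X=(X+X^*)/2$ and $\operatorname{Im}X=(X-X^*)/2i$. For Hermitian $X$, the positive and negative parts are $X_+,X_-\succeq0$. We abbreviate $\operatorname{Avg}[\,\cdot\,]=\frac1N\sum_{n\le N}\mathbb E[\,\cdot\,]$, where the expectation is over the data. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue.

## 2 Background

### 2.1 Transformers

The vocabulary is $\{0,\dots,S-1\}$. We identify symbol $0$ with the zero vector of $\mathbb R^{S-1}$ and the other symbols with the basis vectors. A weight-tied transformer of depth $\ell$ and width $d$ computes, for $n\le N$,

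$$
\begin{aligned}
h_n&\leftarrow Ex_n+p_n, &&\text{(Embedding)}\\
h_n&\leftarrow h_n+W_O^k\textstyle\sum_{n'\le n}\mathrm{att}_{n,n'}\,W_V^kh_{n'}, &&\text{(Attention)}\\
h_n&\leftarrow h_n+W_2^k\,\sigma(W_1^kh_n), &&\text{(FF)}\\
\mathrm{logit}_n&=E^\top z_n+b. &&\text{(Linear)}
\end{aligned}
$$

The middle two steps are repeated for $k=1,\dots,\ell$, and $z_n$ is the final value of $h_n$. The attention weights are the softmax over $n'\le n$ of $\langle W_Q^kh_n,W_K^kh_{n'}\rangle/\sqrt d$. The attention matrices are $d\times d$, and the hidden width is $md$ for an integer $m\ge1$. Symbol $0$ has logit zero, and $f_n\in\mathbb R^{S-1}$ lists the softmax probabilities of the other symbols.

For $S=2$ this is the model of Makkuva et al. (2025), which also omits layer norm, except for the activation. We take $\sigma$ real analytic, with $\sigma(0)=0$, $\sigma'(0)\ne0$ and three bounded derivatives. GELU, SiLU and tanh qualify. ReLU is treated in Sec. 4.3.

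**Loss.** The parameters are $\theta=(E,P,W,b)$, where $P=(p_n)$ and $W$ collects the block matrices. The loss is $L(\theta)=-\operatorname{Avg}[\log\mathbb P_\theta(x_{n+1}\mid x_1^n)]$.

### 2.2 Markov chains

A *source* is a stationary ergodic process in which every pair of consecutive symbols has positive probability. Stationary Markov chains of any order with positive kernels are sources. Let $\boldsymbol\pi=\mathbb Ex_n$. The unigram and bigram losses are
$$H_{\rm uni}=H(x_{n+1}),\qquad H_{\rm bi}=H(x_{n+1}\mid x_n).$$
For a first-order chain, $H_{\rm bi}$ is the entropy rate and no predictor does better.

**The angle of a source.** Let $\Gamma=\mathbb E[(x_{n+1}-\boldsymbol\pi)(x_n-\boldsymbol\pi)^\top]$. We call the source *anticorrelated* if $\operatorname{Re}\Gamma\prec0$. Its *angle* is then
$$\varphi=\max_{0\ne f\in\mathbb C^{S-1}}|\arg(-f^*\Gamma f)|\in[0,\pi/2).$$

- The binary chain with switching probabilities $p,q$ is anticorrelated iff $p+q>1$, and has $\varphi=0$.
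- The chain that jumps with probability $p$ to a uniformly chosen other state is anticorrelated iff $p>1-1/S$, and has $\varphi=0$.
- A proper mixture of the directed three-cycle with uniform resampling has $\varphi=\pi/3$.

## 3 Framework: Depth via Angles

**Data.** The input is a fixed source.

**Model.** The initial block weights $W^0$ are independent centered Gaussians. Their variances are $s_1^2/d$ in $W_1^k$, $s_2^2/(md)$ in $W_2^k$, and $s_3^2/d$ in the attention matrices. The *block variance* is
$$v=\sigma'(0)^2s_1^2s_2^2>0 .$$
Let $\theta^0=(0,0,W^0,0)$. Let $\theta_{\boldsymbol\pi}=(0,0,W^0,b_{\boldsymbol\pi})$, where $b_{\boldsymbol\pi}$ is the bias that predicts $\boldsymbol\pi$.

**Training.** We start from $\theta(0)=\theta^0+\varepsilon\zeta$. Here $0<\varepsilon\le1$, and $\zeta$ is independent of $W^0$ with a density on the unit ball. All parameters are trained together by
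$$\dot\theta=-\nabla\big[L+\lambda\log(1+\rho^2)\big],\qquad \rho(\theta)^2=\|E\|^2+\|P\|^2+\|W-W^0\|^2. \tag{1}$$
Plain gradient flow is $\lambda=0$. Only Thm. 4 needs $\lambda>0$.

**Objective.** We want the limit of (1) as a function of depth. Throughout, "with high probability" (w.h.p.) refers to $W^0$ as $d\to\infty$. Constants may depend on the source and on $\ell,m,\sigma,s_1,s_2,s_3$, but never on $d,N,\varepsilon,\lambda$.

### 3.1 Random residual blocks: the angle

At zero input, the feed-forward layers have the Jacobian
$$J=(I+A_\ell)\cdots(I+A_1),\qquad A_k=\sigma'(0)W_2^kW_1^k,$$
evaluated at $W^0$. For $\varphi\in[0,\pi/2)$, put $w(u)=\cos u/(\cos\varphi-\sin u)$ and define
$$
\boxed{\ \frac1{v_c(\ell,\varphi)}=\min_{0<\delta<(\pi/2-\varphi)/\ell}\left[\frac{w(\ell\delta)}{\sin2\delta}+\frac{w(\ell\delta)^2}{4m\cos^2\delta}\right].\ } \tag{2}
$$

**Theorem 1 (Angle of the network).** *Fix $\ell\ge1$ and $\varphi\in[0,\pi/2)$.*

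*(i) As $d\to\infty$, $\lambda_{\min}(\operatorname{Re}(e^{i\varphi}J))$ converges in probability to a constant. The constant is positive if $v<v_c(\ell,\varphi)$ and negative if $v>v_c(\ell,\varphi)$.*

*(ii) The threshold $v_c$ is strictly decreasing in $\ell$ and in $\varphi$. Moreover $\ell v_c\le T(\varphi)$ and $\ell v_c\to T(\varphi)$ as $\ell\to\infty$, where*
$$T(\varphi)=\max_{0<u<\pi/2-\varphi}\frac{2u(\cos\varphi-\sin u)}{\cos u}.$$

*Proof sketch.* We linearize $\operatorname{Re}(e^{i\varphi}J)$ with one forward and one backward variable per layer. In the wide limit, every layer rotates this pair by the same angle $\delta$. This gives the trace of the inverse for small $v$. We then show that positivity is lost exactly at the first singularity of that formula. The full proof is in App. A.

Define the *critical depth* and the *universal depth* by
$$\ell_c(\varphi)=\min\{\ell:\ v>v_c(\ell,\varphi)\},\qquad \ell_\star=\ell_c(0)=\max_\varphi\ell_c(\varphi).$$
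For the angle under discussion, we exclude the countably many boundary values $v=v_c(\ell,\varphi)$.

**Remark 1.** As $v\to0$, $\ell_c(\varphi)\sim T(\varphi)/v$. For $\varphi=0$ the maximizer solves $u=\cos u$, so $T(0)=2(1-\sin u)=0.6527\ldots$. For $m=4$, formula (2) gives the following values.

| $\ell$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $v_c(\ell,0)$ | 0.449 | 0.278 | 0.197 | 0.152 |

The three initializations in Sec. 1 have $v=1/4$, $4/25$ and $1/36$.

## 4 Deep Transformers: The Critical Depth

### 4.1 Trapping and escape

**Theorem 2 (Critical depth).** *Let the source be anticorrelated with angle $\varphi$. There are constants $N_0,\varepsilon_0,c>0$ such that w.h.p. the following hold for all $N\ge N_0$.*

*(i) Let $\ell<\ell_c(\varphi)$. For all $\varepsilon\le\varepsilon_0$ and $\lambda\in[0,1]$, the flow converges to a bad local minimum of $L$. The limit predicts $\boldsymbol\pi$ on every input and has loss $H_{\rm uni}$.*

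*(ii) Let $\ell\ge\ell_c(\varphi)$. Then $\theta_{\boldsymbol\pi}$ is a strict saddle. For almost every $\zeta$ and all sufficiently small $\varepsilon$, plain gradient flow satisfies $\lim_{t\to\infty}L(\theta(t))\le H_{\rm uni}-c$.*

*(iii) In case (ii), let $S=2$ and fix $\eta>0$. If $N\ge N_0(\eta)$, then $\lim_{t\to\infty}L(\theta(t))\le H_{\rm bi}+\eta$.*

In (ii) and (iii), how small $\varepsilon$ must be can depend on $\zeta$, $W^0$ and $N$.

*Proof sketch.* The Hessian in $E$ at $\theta_{\boldsymbol\pi}$ is $2\operatorname{Re}(-\Gamma\otimes J)$, up to attention terms that vanish as $N\to\infty$. Angles add under tensor products, so Thm. 1 decides its sign. For (iii), a symmetry of the residual stream bounds the gradient from below between the two loss levels. See App. C.1.

*Interpretation.* For a binary chain with $p+q>1$, the outcome of plain gradient flow jumps from the unigram to nearly optimal at depth $\ell_\star$. With $m=4$ and $0.28\le v\le0.44$, one layer fails and every larger depth succeeds.

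### 4.2 Beyond the universal depth

With more than two symbols, a model that leaves the unigram could still stop at another local minimum. The universal depth rules this out.

**Theorem 3 (No bad local minima).** *Let $\ell\ge\ell_\star$ and let the source be arbitrary. There are $C,c>0$ such that w.h.p., for every $N$ and every $\theta$ with $\rho(\theta)\le d^{\,c}$,*
$$L(\theta)-H_{\rm bi}\le C\Big[(1+\rho)\|\nabla L\|+\|b\|\,\|\nabla_bL\|+\big(-\lambda_{\min}(\nabla^2L)\big)_++d^{-1/4}\Big].$$
*In particular, every local minimum in this region has loss at most $H_{\rm bi}+Cd^{-1/4}$.*

*Proof sketch.* For $\ell\ge\ell_\star$, the numerical range of $J$ surrounds the origin, and a constant fraction of all directions witness this. Any correlation between the prediction error and the current token then gives order $d$ directions of negative curvature. Within the region, the remaining terms of the Hessian are too small in Frobenius norm to remove them. See App. C.2.

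**Theorem 4 (Learning every chain).** *Let $\ell\ge\ell_\star$ and let the source be arbitrary. There are $K,C$ such that w.h.p., for $\lambda=K/\log d$, every $N$, every $\varepsilon\in(0,1]$ and almost every $\zeta$, the flow (1) converges to a point with*
$$L\le H_{\rm bi}+C/\log d .$$

The proof is in App. C.3. The penalty serves only to keep the trajectory in the region of Thm. 3.

**Key insights.** For $\ell<\ell_\star$, Thm. 2(i) shows that the same algorithm, with small $\varepsilon$ and long sequences, learns nothing beyond the unigram of a reversible anticorrelated chain. Hence it learns every positive first-order chain if and only if $\ell\ge\ell_\star$. Width cannot replace depth, since the trap persists as $d\to\infty$. Depth acts through the accumulated variance $\ell v$. If the blocks are rescaled so that $\ell v$ stays at a fixed value below $T(\varphi)$, the trap persists at all large depths.

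### 4.3 ReLU networks

ReLU is not differentiable at zero input. We therefore move to a constant nonzero positional embedding, the form that Makkuva et al. (2025) observed in trained models.

**Proposition 5 (ReLU).** *Let $\sigma$ be ReLU, let $m$ be even, and let the source be anticorrelated with angle $\varphi$. Consider the point $E=0$, $p_n\equiv \bar p$, $W=W^0$, $b=b_{\boldsymbol\pi}$, for a deterministic $\bar p\neq0$. Put $v=s_1^2s_2^2/2$ and use $m/2$ in place of $m$ in (2). For $N\ge N_0$, w.h.p. this point is a local minimum if $v<v_c(\ell,\varphi)$ and a strict saddle if $v>v_c(\ell,\varphi)$.*

The proof is in App. C.4.

## 5 Related work

Makkuva et al. (2025) introduced the framework and proved that the unigram is a local minimum for one tied layer when $p+q>1$. Our Hessian computation extends theirs. Makkuva et al. (2024) characterize gradient flow on two- and three-parameter reductions of that model. Choi et al. (2026) prove guarantees for perturbed gradient descent on embeddings alone. They allow $d<S$, which we do not, but their tied result requires the true logits to form a Gram matrix. Thm. 4 shows that enough random blocks make this requirement unnecessary. Bietti et al. (2023) and Rajaraman et al. (2024) study in-context learning of Markov chains, where depth is needed to represent the solution. In our setting it matters for optimization. Weight tying was proposed by Press and Wolf (2017), and Lopardo et al. (2026) document its costs.

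Free probability has been used to compute the singular values of residual Jacobians (Tarnowski et al., 2019). Tying makes the numerical range the relevant object instead. Collins et al. (2014) determine the numerical range of a single Ginibre matrix, and we know of no earlier formula for the products in Thm. 1. We borrow the angles of sectorial matrices from Wang et al. (2020), linearization from Haagerup and Thorbjørnsen (2005), and a sign symmetry of ReLU networks from Hanin and Nica (2020). Thm. 3 combines convexity in the output, a scaling derivative and negative curvature. That pattern appears in Shamir (2018) and Choi et al. (2026).

## 6 Conclusion and Open questions

We determined the depth at which a wide, randomly initialized, tied transformer stops being trapped at the unigram, and the depth at which it learns every positive Markov chain. Our results concern population gradient flow without layer norm. They establish a mechanism by which depth helps, but do not show that it is the one at work in the small-width AdamW experiments of Makkuva et al. (2025). Open questions include removing the penalty from Thm. 4 for $S>2$, finding the threshold with layer norm, and going beyond the bigram on higher-order chains.

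---

**Organization.** App. A proves Thm. 1. App. B gives estimates for the transformer that are uniform in $d$ and $N$. App. C proves the results of Sec. 4.

## A Proof of Theorem 1

We use three known facts.

**(F1)** Take independent $d\times d$ matrices with i.i.d. $\mathcal N(0,1/d)$ entries. The normalized trace and the operator norm of any $*$-polynomial in them converge almost surely. The limits are the trace and norm of the same polynomial in free standard circular elements of a $C^*$-algebra with faithful trace $\tau$ (Schultz, 2005).

**(F2)** A product of two free standard circular elements is R-diagonal. Its alternating $*$-cumulants of even order equal $1$, and all others vanish (Nica and Speicher, 2006, Lecture 15). An R-diagonal element $a$ has spectral radius $\tau(a^*a)^{1/2}$ (Haagerup and Larsen, 2000).

**(F3)** Let $\mathbf X_0$ be an invertible scalar matrix. Let $\mathbf Y$ be a matrix of sufficiently small norm over the algebra, whose entries have vanishing odd cumulants. Then $G=(\mathrm{id}\otimes\tau)[(\mathbf X_0+\mathbf Y)^{-1}]$ satisfies $G^{-1}=\mathbf X_0-\mathcal R(G)$, where
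$$\mathcal R(G)_{ab}=\sum_{n}\sum\mathrm{cum}_n(Y_{ab_1},Y_{a_2b_2},\dots,Y_{a_nb})\,G_{b_1a_2}\cdots G_{b_{n-1}a_n}$$
and the inner sum is over the repeated indices (Mingo and Speicher, 2017, Ch. 9).

Split $W_1^k$ and $W_2^k$ into $m$ square blocks. By (F1), $J$ converges in traces and norms to $\mathcal J(\sqrt v)$, where
$$\mathcal J(z)=(1+za_\ell)\cdots(1+za_1),\qquad a_k=m^{-1/2}\sum_{j\le m}c_{kj}c'_{kj},$$
and the $c_{kj},c'_{kj}$ are free circular elements. By (F2), the $a_k$ are free and R-diagonal, with alternating cumulant $m^{1-n}$ at order $2n$. Hence the $*$-distribution of $\mathcal J(z)$ depends only on $|z|$, and $\mathcal J(z)$ is invertible for $|z|<1$.

Put $X_v=2\operatorname{Re}(e^{i\varphi}\mathcal J(\sqrt v))$. It remains to find the sign of the bottom of its spectrum. When $X_v$ is invertible, let $\Phi(v,\varphi)=\tau(X_v^{-1})$.

### A.1 Properties of the formula

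Write the bracket in (2) as $1/V(\delta)$, and let $\Lambda(\delta)=w(\ell\delta)/(2\cos^\ell\delta)$. On $(0,\pi/2-\varphi)$,
$$(\log w)'(u)=\frac1{\cos u}\cdot\frac{1-\cos\varphi\sin u}{\cos\varphi-\sin u}$$
is positive and increasing. Therefore $\Lambda'>0$, and both terms of $1/V$ are strictly log-convex. Also $1/V\to\infty$ at both ends of its interval. So $V$ has exactly one critical point $\delta_c$, and $V(\delta_c)=v_c$. The function $V$ extends analytically to $0$, with $V(0)=0$ and $V'(0)=2\cos\varphi$. Since $w>1$, we have $v_c<1$.

Increasing $\ell$ or $\varphi$ strictly increases the bracket in (2) and shrinks the interval. Finally, $\ell V(u/\ell)\le2u/w(u)$, with equality in the limit $\ell\to\infty$. This proves part (ii).

### A.2 The trace of the inverse

**Lemma 1.** *For $|\varphi|<\pi/2$ and small $\delta>0$, $\Phi(V(\delta),\varphi)=\Lambda(\delta)$.*

*Proof.* Introduce coordinates $h_0,\dots,h_\ell,g_1,\dots,g_\ell$. Let $\mathbf X_0+\mathbf Y$ be the self-adjoint matrix of the form
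$$2\operatorname{Re}\Big[\sum_{k=1}^\ell g_k^*\big((1+\sqrt v\,a_k)h_{k-1}-h_k\big)+e^{i\varphi}h_0^*h_\ell\Big],$$
where $\mathbf Y$ collects the terms containing some $a_k$. Eliminating all coordinates except $h_0$ leaves $X_v$. So $\mathbf X_0$ is invertible, and the $(h_0,h_0)$ entry of $(\mathbf X_0+\mathbf Y)^{-1}$ is $X_v^{-1}$.

Take $v$ small and $G$ as in (F3). Write $H_k=G_{h_kh_k}$ and $K_k=G_{g_kg_k}$, so that $H_0=\Phi$. Only alternating cumulants of a single $a_k$ contribute to $\mathcal R(G)$. It is therefore diagonal, with entry $\alpha_k$ at $g_k$ and $\beta_k$ at $h_{k-1}$, where
$$\alpha_k=r(y_k)H_{k-1},\quad \beta_k=r(y_k)K_k,\quad y_k=H_{k-1}K_k,\quad r(y)=\frac v{1-vy/m}.$$
Set $g_0=-e^{i\varphi}h_\ell$ and $K_0=H_\ell$. The rows of $G^{-1}$ are the linear forms
$$
\begin{aligned}
\text{row }g_k:&\quad h_{k-1}-h_k-\alpha_kg_k,\\
\text{row }h_{k-1}:&\quad g_k-g_{k-1}-\beta_kh_{k-1},\\
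\text{row }h_\ell:&\quad e^{-i\varphi}h_0-g_\ell .
\end{aligned}\tag{3}
$$

*Conserved quantities.* For linear forms $x,y$, viewed as row vectors, let $[x,y]=\operatorname{Re}(xGy^*)$. This pairing is symmetric. Pairing a row in (3) with its own coordinate gives $1$. Pairing it with a form that does not involve that coordinate gives $0$.

Let $\gamma_k=[g_k,h_k]$ and $\nu_k=\alpha_kK_k=\beta_kH_{k-1}$. Pairing each row with its own coordinate gives
$$[g_k,h_{k-1}]-\gamma_k-\nu_k=1,\qquad [g_k,h_{k-1}]-\gamma_{k-1}-\nu_k=1,\qquad-\gamma_0-\gamma_\ell=1 .$$
Hence $\gamma_k=-\frac12$ and $[g_k,h_{k-1}]=\frac12+\nu_k$ for all $k$. Now pair the three rows with $h_{k-1}+h_k$, $g_k+g_{k-1}$ and $e^{-i\varphi}h_0+g_\ell$, respectively:
$$H_k=(1-\alpha_k\beta_k)H_{k-1},\qquad K_{k-1}=(1-\alpha_k\beta_k)K_k,\qquad K_\ell=H_0. \tag{4}$$
It follows that $H_kK_k=y_k\big(1-r(y_k)^2y_k\big)=H_{k-1}K_{k-1}$.

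As $v\to0$, all $H_k$ and $K_k$ tend to $1/(2\cos\varphi)$. For small $v$, the map $y\mapsto y(1-r(y)^2y)$ is injective on a fixed neighborhood of $1/(4\cos^2\varphi)$. So all $y_k$ equal one number $y$. Define a small $\delta>0$ by $\sin\delta=r(y)\sqrt y$, and put $u=\ell\delta$ and $\mu=\cos^\ell\delta$. By (4),
$$H_0=K_\ell=\Phi,\qquad H_\ell=K_0=\mu^2\Phi,\qquad\sqrt y=\Phi\cos^{\ell-1}\delta .$$

*Each layer is a rotation.* Now let $h_k,g_k$ denote the entries of the $h_0$ column of $G$, and put $g_0=1-e^{i\varphi}h_\ell$ to absorb the unit right-hand side. Then $h_0=\Phi$, $g_\ell=e^{-i\varphi}\Phi$, and (3) gives
$$g_k=g_{k-1}+\beta_kh_{k-1},\qquad h_k=\cos^2\!\delta\;h_{k-1}-\alpha_kg_{k-1}.$$
By (4), this step multiplies the vector $(h_{k-1}/\sqrt{H_{k-1}},\,g_{k-1}/\sqrt{K_{k-1}})^\top$ by the rotation matrix of angle $\delta$. After $\ell$ steps,
$$h_\ell=\mu\cos u\;h_0-\sin u\;g_0,\qquad g_\ell=\sin u\;h_0+\mu^{-1}\cos u\;g_0 .$$
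Solving,
$$g_0=\mu\Phi\,\frac{e^{-i\varphi}-\sin u}{\cos u},\qquad h_\ell=\mu\Phi\,\frac{1-e^{-i\varphi}\sin u}{\cos u}.$$
The condition $g_0+e^{i\varphi}h_\ell=1$ becomes $2\mu\Phi=w(u)$, that is, $\Phi=\Lambda(\delta)$. Then $\sqrt y=w(u)/(2\cos\delta)$ and $r(y)=\sin2\delta/w(u)$. Therefore $1/v=1/r(y)+y/m=1/V(\delta)$. Since $\delta\to0$ as $v\to0$ and $V$ is invertible near $0$, the lemma follows. ∎

### A.3 Locating the threshold

Let $v_*$ be the supremum of those $v$ for which $X_{v'}$ is positive and invertible for all $v'\le v$. We show that $v_*=v_c$.

*Upper bound.* The function $\Phi$ is real analytic in $v\in(0,v_*)$. If $v_*>v_c$, the identity of Lemma 1 extends analytically to the whole interval of $\delta$. Differentiating it at $\delta_c$ gives $\Lambda'(\delta_c)=0$, a contradiction.

*Lower bound.* Suppose $v_*<v_c$. Since $V'>0$ on $[0,\delta_c)$, the function $\Lambda\circ V^{-1}$ is jointly holomorphic in the variance and the angle near $[0,v_*]\times\{\varphi\}$. By Lemma 1 and analytic continuation, it agrees with $\Phi$ near $(v,\varphi)$ for every $0<v<v_*$. So the Taylor series of $s\mapsto\Phi(v,\varphi+s)$ has radius of convergence bounded below, uniformly in $v<v_*$.

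Write $X=X_v$ and $2e^{i\varphi}\mathcal J(\sqrt v)=X^{1/2}(1+i\Omega)X^{1/2}$, with $\Omega$ self-adjoint. Then
$$\cos s\cdot\Phi(v,\varphi+s)=\sum_{n\ge0}\tau(X^{-1}\Omega^n)\tan^ns .$$
We have $\tau(X^{-1}\Omega^{2n})\ge\tau(\Omega^{2n})/\|X\|_{\rm op}$, and $\tau$ is faithful. The radius of convergence in $\tan s$ is thus at most $1/\|\Omega\|_{\rm op}$. Hence $\|\Omega\|_{\rm op}\le C$ uniformly in $v<v_*$, and
$$\operatorname{Re}\big[(2e^{i\varphi}\mathcal J(\sqrt v))^{-1}\big]=X^{-1/2}(1+\Omega^2)^{-1}X^{-1/2}\succeq X^{-1}/(1+C^2).$$
The left side stays bounded as $v\uparrow v_*$, because $v_*<1$. So $X_v$ stays uniformly positive up to $v_*$, and by continuity slightly beyond. This contradicts the definition of $v_*$.

*Strict negativity.* Suppose $X_v\succeq0$. By rotation invariance, $\operatorname{Re}(e^{i\varphi}\mathcal J(z))\succeq0$ on the circle $|z|=\sqrt v$. This operator is harmonic in $z$ and equals $\cos\varphi$ at $0$. Harnack's inequality, applied in every state, gives
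$$X_{t^2v}\succeq2\cos\varphi\,\frac{1-t}{1+t}\qquad(0\le t<1).$$
Hence $v\le v_*$. For $v>v_c$, the spectrum of $X_v$ therefore contains a negative number. With (F1), this proves part (i). ∎

## B Uniform estimates for the transformer

We work on the high-probability event that all matrices in $W^0$ have operator norm at most a constant. We write $C_\rho$ for any bound $C(1+\rho)^{C}$.

Let $M$ be the averaging operator $(Mx)_n=\frac1n\sum_{n'\le n}x_{n'}$. Hardy's inequality gives $\|M\|_{\rm op}\le2$. Put $\xi_n=x_n-\boldsymbol\pi$. By the mean ergodic theorem,
$$\kappa_N^2:=1/N+\operatorname{Avg}\|(M\xi)_n\|^2\to0 .$$
With $B_k=W_O^kW_V^k$ evaluated at $W^0$, define matrices $J_j$ by
$$\sum_{j=0}^\ell t^jJ_j=(I+A_\ell)(I+tB_\ell)\cdots(I+A_1)(I+tB_1),$$
so that $J_0=J$. Finally, define the prediction error and its correlations with the input:
$$r_n=f_n-x_{n+1},\qquad R_j=\operatorname{Avg}\big[r_n(M^jx)_n^\top\big].$$
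Note that $\|R_j\|\le2$.

**Lemma 2.** *The following hold for every $\theta$.*

*(a) $\|z_n\|\le C_\rho$, and the derivatives of $L$ of orders one to three have operator norm at most $C_\rho$.*

*(b) $\nabla_E^2L=2\operatorname{Re}\sum_jR_j\otimes J_j+\Delta$, where $\|\Delta\|\le C_\rho$ in Frobenius norm, and $\Delta=0$ if $\rho=0$.*

*(c) $|\operatorname{Avg}\langle r_n,E^\top z_n\rangle|\le C(1+\rho)\|\nabla L\|$.*

*(d) There is a function $y$ on the vocabulary with $\|y\|\le C_\rho$ and $\operatorname{Avg}\|E^\top z_n-y(x_n)\|^2\le C_\rho(\kappa_N^2+1/d)$.*

*Proof.* (a) Measure sequences by $\max_n\|h_n\|$ and weight matrices by operator norm. The loss is an average of compositions of a fixed number of the following maps:

- linear and bilinear maps of bounded norm;
- the coordinatewise map $\sigma$;
- softmax from $\ell^\infty$ to $\ell^1$;
- cross-entropy as a function of the logits.

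The last three have derivatives of orders one to three bounded independently of dimension. For $\sigma$ this follows from $\|x\odot x'\|\le\|x\|\|x'\|$. The chain rule gives the claim, and the same bounds for every hidden state.

The attention scores carry a factor $d^{-1/2}$. So we also obtain

$(\ast)$ each row of attention weights is within $C_\rho/\sqrt d$ of uniform in $\ell^1$, and its first two derivatives are at most $C_\rho/\sqrt d$.

(b) Let $D$ denote differentiation in $E$. The second derivative of $L$ in a direction $U$ is the $\operatorname{Avg}$ of
$$\big\langle D\,\mathrm{logit}_n[U],\,(\operatorname{diag}f_n-f_nf_n^\top)\,D\,\mathrm{logit}_n[U]\big\rangle+2\langle Ur_n,Dz_n[U]\rangle+\langle Er_n,D^2z_n[U,U]\rangle .$$
We treat the three quadratic forms for a fixed input and a fixed $n$.

The first has rank at most $S-1$ and operator norm at most $C_\rho$. So its Frobenius norm is at most $C_\rho$.

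For the second, attention is uniform when $\rho=0$, and there $Dz_n[U]=\sum_jJ_jU(M^jx)_n$. This yields the main term. In general, view the Jacobian of a sublayer as an array of $d\times d$ blocks indexed by pairs of positions. In each row, the operator norms of the blocks sum to at most $C_\rho$. The Frobenius norms of their differences from the case $\rho=0$ also sum to at most $C_\rho$, for three reasons:

- the weights change by at most $\rho$ in Frobenius norm;
- $\|\operatorname{diag}\sigma'(W_1h)-\sigma'(0)I\|\le C\|W_1h\|\le C_\rho$;
- by $(\ast)$, the remaining attention terms have total operator norm at most $C_\rho/\sqrt d$.

Telescoping over the sublayers shows that $Dz_n$ differs from its value at $\rho=0$ by at most $C_\rho$ in Frobenius norm.

The third form is a sum over sublayers and positions $n'$. Each term is the second derivative of the sublayer at $n'$, paired with a backpropagated vector $g_{n'}$, and $\sum_{n'}\|g_{n'}\|\le C_\rho$. For an FF sublayer, the term is the diagonal matrix with entries $(W_2^\top g_{n'})\odot\sigma''(W_1h_{n'})$, multiplied on both sides by maps of norm at most $C_\rho$. Its Frobenius norm is at most $C_\rho\|g_{n'}\|$. For an attention sublayer, every term of the second derivative differentiates the attention weights. By $(\ast)$ it has operator norm at most $C_\rho\|g_{n'}\|/\sqrt d$ on a space of dimension $d(S-1)$, which gives the same Frobenius bound.

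When $\rho=0$, both $E$ and $z_n$ vanish, and so do the first and third forms.

(c) Let $\Pi$ be the orthogonal projector onto the column space of $E$, and let $G_s=I+s\Pi$. Multiply $E$, all $p_n$, and all $W_O^k,W_2^k$ on the left by $G_s$. Multiply all $W_Q^k,W_K^k,W_V^k,W_1^k$ on the right by $G_s^{-1}$. Every $h_n$ becomes $G_sh_n$, so $E^\top z_n$ becomes $(1+s)^2E^\top z_n$. The derivative of $L$ at $s=0$ is therefore $2\operatorname{Avg}\langle r_n,E^\top z_n\rangle$. Since $\Pi$ has rank at most $S-1$, the velocity of the parameters has norm at most $C(1+\rho)$.

(d) We show by induction over sublayers that $h_n=F(x_n)+e_n$, where $\|F\|\le C_\rho$ and $\operatorname{Avg}\|e_n\|^2\le C_\rho(\kappa_N^2+1/d)$. Initially $e_n=p_n$, and $\operatorname{Avg}\|p_n\|^2\le\rho^2/N$. An FF sublayer preserves the property because it is $C_\rho$-Lipschitz and acts on each position separately. By $(\ast)$, an attention sublayer adds $W_OW_V(Mh)_n$ up to an error $C_\rho/\sqrt d$. Every function of a symbol is affine in $x_n$, so $(Mh)_n$ equals $\mathbb EF(x_n)+(Me)_n$ plus a linear image of $(M\xi)_n$. Hardy's inequality and the definition of $\kappa_N$ complete the step. ∎

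## C Proofs of Section 4

### C.1 Proof of Theorem 2

**The Hessian.** At $\theta_{\boldsymbol\pi}$ we have $r_n=-\xi_{n+1}$. Since $M$ fixes constants, $R_j=-\operatorname{Avg}[\xi_{n+1}(M^j\xi)_n^\top]$. Thus $R_0=-\Gamma$, and $\|R_j\|\le C\kappa_N$ for $j\ge1$ by Cauchy–Schwarz and Hardy's inequality. Lemma 2(b) gives, in operator norm,
$$\nabla_E^2L(\theta_{\boldsymbol\pi})=2\operatorname{Re}(-\Gamma\otimes J)+O(\kappa_N). \tag{5}$$

Diagonalize $\operatorname{Re}\Gamma$ and $\operatorname{Im}\Gamma$ simultaneously by congruence. This gives $-\Gamma=Q^*\operatorname{diag}(e^{i\varphi_a})Q$, with $Q$ invertible and $\max_a|\varphi_a|=\varphi$. Therefore
$$\operatorname{Re}(-\Gamma\otimes J)=(Q\otimes I)^*\Big[\bigoplus_a\operatorname{Re}(e^{i\varphi_a}J)\Big](Q\otimes I).$$
Since $J$ is real, the spectrum of each summand depends only on $|\varphi_a|$. By Thm. 1, there is a constant $\mu>0$ such that w.h.p., for $N\ge N_0$, the least eigenvalue of (5) is at least $4\mu$ if $\ell<\ell_c(\varphi)$, and at most $-4\mu$ if $\ell\ge\ell_c(\varphi)$.

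**The reference trajectory.** Write $Z=(E,P)$. For $\rho\le1$ we have $\|E^\top z_n\|\le C\|Z\|^2$. So on $\{Z=0\}$, the gradient $\nabla_ZL$ vanishes and $L$ depends only on $b$. This function of $b$ is coercive, has positive definite Hessian, and is minimized at $b_{\boldsymbol\pi}$. The flow from $\theta^0$ is therefore $(0,0,W^0,\bar b(t))$ for every $\lambda$. Here $\bar b(t)\to b_{\boldsymbol\pi}$ exponentially, independently of $d$ and $N$.

**Proof of (i).** Put $\alpha=(E,b-b_{\boldsymbol\pi})$ and $\beta=(P,W-W^0)$. When $\alpha=0$, the vectors $z_n$ do not depend on the data and $\mathbb Er_n=0$. Hence
$$L(0,\beta)=H_{\rm uni},\qquad\nabla_\alpha L(0,\beta)=0\qquad\text{for all }\beta. \tag{6}$$
At $\theta_{\boldsymbol\pi}$ the Hessian in $\alpha$ is block diagonal. Its blocks are (5) and $\operatorname{diag}\boldsymbol\pi-\boldsymbol\pi\boldsymbol\pi^\top$, both uniformly positive. By Lemma 2(a), $\nabla_\alpha^2L\succeq cI$ on a ball of constant radius around $\theta_{\boldsymbol\pi}$. On this ball, (6) and Taylor's theorem give
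$$L\ge H_{\rm uni},\qquad\langle\nabla_\alpha L,\alpha\rangle\ge c\|\alpha\|^2,\qquad\|\nabla_\beta L\|\le C\|\alpha\|^2 .$$
The penalty only shrinks $E$ and $\beta$. So, while the flow stays in the ball after a time $t_0$,
$$\|\alpha(t)\|\le e^{-c(t-t_0)}\|\alpha(t_0)\|,\qquad\|\beta(t)\|\le\|\beta(t_0)\|+C\|\alpha(t_0)\|^2 .$$
A trajectory that enters a smaller ball of constant radius thus stays in the interior of the first. By Grönwall's inequality around the reference trajectory, every flow with $\varepsilon\le\varepsilon_0$ enters the smaller ball by a constant time $t_0$.

Hence $\alpha\to0$. The variable $\beta$ converges as well: its velocity is integrable if $\lambda=0$, and it tends to $0$ if $\lambda>0$. The limit is a local minimum of $L$ with loss $H_{\rm uni}$.

This minimum is not global. Choose weights with $A_1=-2I$ and all other blocks zero. The Hessian in $E$ at the corresponding unigram point is $2\operatorname{Re}\Gamma\otimes I\prec0$, so $\inf L<H_{\rm uni}$.

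**Proof of (ii).** Let $\mathbf H=\nabla_Z^2L(\theta_{\boldsymbol\pi})$. Then $\lambda_{\min}(\mathbf H)\le-4\mu$, so $\theta_{\boldsymbol\pi}$ is a strict saddle. Define the Rayleigh quotient $q=-\langle Z,\mathbf HZ\rangle/\|Z\|^2$. If $\dot Z=-\mathbf HZ+e$ with $\|e\|\le C\chi\|Z\|$, then differentiation and Cauchy–Schwarz give
$$\Big|\frac d{dt}\log\|Z\|-q\Big|\le C\chi,\qquad\dot q\ge2\Big(\frac{\|\mathbf HZ\|^2}{\|Z\|^2}-q^2\Big)-C\chi\ge-C\chi. \tag{7}$$

*The linearized flow.* Linearize around the reference trajectory. The $Z$ component decouples, because $\nabla_ZL=0$ on $\{Z=0\}$. It satisfies (7) with the integrable function $\chi=\|\bar b-b_{\boldsymbol\pi}\|$. A solution that equals a bottom eigenvector of $\mathbf H$ at a late enough time keeps $q\ge3.5\mu$ from then on. So the initial values whose exponential growth rate is at most $3\mu$ form a proper subspace. For almost every $\zeta$, the linearized solution therefore has $q>3\mu$ at arbitrarily late times.

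*The true flow.* Fix a small constant $r$. Choose such a time $t_1$ with $\|\bar b(t_1)-b_{\boldsymbol\pi}\|<r^2$. For small $\varepsilon$, the true flow at time $t_1$ has
$$q>3\mu,\qquad\|b-b_{\boldsymbol\pi}\|<r^2,\qquad\|Z\|=\Theta(\varepsilon),\qquad\|W-W^0\|=O(\varepsilon).$$
Only the implicit constants in terms involving $\varepsilon$ depend on $\zeta,W^0,N$.

By Lemma 2(a), near $\theta_{\boldsymbol\pi}$ the true flow satisfies (7) with $\chi=\|Z\|+\|b-b_{\boldsymbol\pi}\|+\|W-W^0\|$. It also satisfies
$$\|\dot W\|\le C\|Z\|^2,\qquad\frac d{dt}\|b-b_{\boldsymbol\pi}\|\le-c\|b-b_{\boldsymbol\pi}\|+C\|Z\|^2. \tag{8}$$
Let $t_2$ be the first time after $t_1$ at which $\|Z\|=r$, or $q=2\mu$, or $\chi=\sqrt r$. For small $r$, (7) gives $\frac d{dt}\log\|Z\|\ge\mu$ on $[t_1,t_2]$. On this interval we therefore have
$$t_2-t_1=O(\log(1/\varepsilon)),\qquad\int\|Z\|\le Cr,\qquad\int\|Z\|^2\le Cr^2 .$$
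By (8), the supremum and the integral of $\|b-b_{\boldsymbol\pi}\|$ are at most $Cr^2$, and $\|W(t)-W^0\|\le O(\varepsilon)+C\|Z(t)\|^2$. So the supremum and the integral of $\chi$ are at most $Cr+O(\varepsilon\log(1/\varepsilon))$.

Take $r$ small and then $\varepsilon$ small. By (7), neither $q=2\mu$ nor $\chi=\sqrt r$ can occur. Hence $\|Z(t_2)\|=r$ and $q(t_2)\ge2\mu$. Taylor's theorem gives
$$L(\theta(t_2))\le H_{\rm uni}+Cr^4-\mu r^2+Cr^3\le H_{\rm uni}-\mu r^2/2 .$$
The loss is nonincreasing, so (ii) holds with $c=\mu r^2/2$. Note also that $\|\theta(t_2)-\theta^0\|\le C$.

**Proof of (iii).** For $\omega\in\mathbb R^2$, let $F(\omega)$ be the loss of the predictor with logit $\omega_{x_n}$. This function is strictly convex and coercive, with minimum $H_{\rm bi}$. It is at least $H_{\rm uni}$ on multiples of $\mathbf 1=(1,1)$.

On the compact set $\{H_{\rm bi}+\eta/2\le F\le H_{\rm uni}-c/2\}$, the gradient $\nabla F$ is nonzero and the vectors $\mathbf 1,\omega$ span $\mathbb R^2$. So on this set
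$$|\langle\nabla F,\mathbf 1\rangle|+|\langle\nabla F,\omega\rangle|\ge2c_\eta>0 .$$

Put $R=\|\theta-\theta^0\|$, and take $\omega=b\mathbf 1+y$ with $y$ from Lemma 2(d). The quantities $L$, $\partial_bL$ and $\operatorname{Avg}[r_n\,\mathrm{logit}_n]$ differ from $F(\omega)$, $\langle\nabla F,\mathbf 1\rangle$ and $\langle\nabla F,\omega\rangle$, respectively, by at most
$$e(R)=C(1+R)^C(\kappa_N+d^{-1/2}).$$
By Lemma 2(c), $|\partial_bL|+|\operatorname{Avg}[r_n\,\mathrm{logit}_n]|\le C(1+R)\|\nabla L\|$. Consequently, whenever $H_{\rm bi}+\eta\le L\le H_{\rm uni}-c$ and $e(R)\le\min(\eta,c,c_\eta)/2$,
$$(1+R)\|\nabla L\|\ge c':=c_\eta/C,\qquad-\frac{dL}{dt}=\|\nabla L\|\,\|\dot\theta\|\ge c'\,\frac d{dt}\log(1+R). \tag{9}$$

The constant $c'$ does not depend on $R$. Choose a constant $\bar R$ with $1+\bar R>(1+R(t_2))e^{H_{\rm uni}/c'}$. Then take $N$ and $d$ so large that $e(\bar R)$ meets the requirement above. By (9), after $t_2$ the flow cannot reach $R=\bar R$ while $L\ge H_{\rm bi}+\eta$. During that period, $L$ decreases at rate at least $c'^2/(1+\bar R)^2$. So it falls below $H_{\rm bi}+\eta$ in finite time. ∎

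### C.2 Proof of Theorem 3

**Test matrices.** Consider the positive semidefinite matrices
$$Y_1=I,\qquad Y_2=(\operatorname{Re}J)_-,\qquad Y_3=(\operatorname{Im}J)_+,\qquad Y_4=\overline{Y_3},$$
and put $\omega_a=\operatorname{tr}(Y_aJ)/d$. The $Y_a$ have bounded operator norm. By (F1) and polynomial approximation, the $\omega_a$ converge. Write $\mathcal J=\mathcal J(\sqrt v)$.

- $\omega_1\to1$.
- $\omega_2\to-\tau[(\operatorname{Re}\mathcal J)_-^2]$. This is negative by Thm. 1, since $\ell\ge\ell_\star$ and $\tau$ is faithful.
- $\omega_4=\bar\omega_3$, and $\operatorname{Im}\omega_3\to\tau[(\operatorname{Im}\mathcal J)_+^2]>0$. Indeed, $\operatorname{Im}\mathcal J$ has trace zero, and it is nonzero because $\tau(\mathcal J^2)=1\ne(1+v)^\ell=\tau(\mathcal J^*\mathcal J)$.

So w.h.p. the convex hull of the $\omega_a$ contains a fixed disk around $0$:
$$\min_a\operatorname{Re}(s\,\omega_a)\le-c|s|\qquad\text{for all }s\in\mathbb C. \tag{10}$$

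For $j\ge1$, the matrix $J_j$ is a sum of a fixed number of products, each linear in some $W_O^k$. The $Y_a$ do not depend on attention weights. Given all other weights, the normalized trace of $Y_a$ times such a product is a centered Gaussian of variance $O(d^{-2})$. Hence w.h.p.
$$|\operatorname{tr}(Y_aJ_j)|/d\le d^{-1/2}\qquad(j\ge1). \tag{11}$$
The events (10) and (11) do not involve $\theta$ or $N$.

**Curvature controls the error.** Fix $\theta$ and let $\nu=(-\lambda_{\min}(\nabla^2L))_+$. The numerical radius of a matrix is at least half its operator norm. So there is a unit vector $f\in\mathbb C^{S-1}$ with $|f^*R_0f|\ge\|R_0\|_{\rm op}/2$. Choose $a$ from (10) with $s=f^*R_0f$, and set $\Sigma=ff^*\otimes Y_a\succeq0$. Then $\operatorname{tr}\Sigma\le Cd$ and $\|\Sigma\|\le C\sqrt d$. Lemma 2(b) and (11) give
$$-C\nu\le\frac1d\operatorname{tr}(\Sigma\,\nabla_E^2L)\le-c\|R_0\|_{\rm op}+\frac{C_\rho}{\sqrt d}.$$
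Thus $\|R_0\|\le C\nu+C_\rho/\sqrt d$.

**Convexity.** All pairs of symbols have positive probability, so the bigram predictor has finite logits $B_\star x_n+b_\star$. Cross-entropy is convex in the logits, with gradient $r_n$. Hence
$$
\begin{aligned}
L-H_{\rm bi}&\le\operatorname{Avg}\langle r_n,\ \mathrm{logit}_n-B_\star x_n-b_\star\rangle\\
&=\operatorname{Avg}\langle r_n,E^\top z_n\rangle+\langle\nabla_bL,\,b-b_\star\rangle-\langle R_0,B_\star\rangle .
\end{aligned}
$$
Bound the first term by Lemma 2(c) and the last by the estimate on $R_0$. Finally, choose the exponent $c$ so small that $C_\rho\le Cd^{1/4}$ for $\rho\le d^{\,c}$. ∎

### C.3 Proof of Theorem 4

We use two standard facts about the gradient flow of a real analytic function. Every bounded trajectory converges to a critical point (Łojasiewicz, 1984). The initial points whose trajectories converge to a strict saddle form a null set (Bah et al., 2022).

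For $\lambda\le1$, the objective in (1) starts below a constant $C_0$ and never increases. Since $L\ge0$, we get $\log(1+\rho^2)\le C_0/\lambda$. Take $K=C_0/(2c)$, with $c$ from Thm. 3. Then $\rho\le d^{\,c}$ at all times. The vectors $E^\top z_n$ are thus bounded along the trajectory. Every symbol has positive probability, so the bound on $L$ bounds $b$ too.

Hence, for almost every $\zeta$, the flow converges to a point where the objective has zero gradient and positive semidefinite Hessian. The penalty does not involve $b$. Its gradient has norm $2\lambda\rho/(1+\rho^2)$, and its Hessian is at most $2\lambda I$. At the limit, therefore,
$$\nabla_bL=0,\qquad(1+\rho)\|\nabla L\|\le3\lambda,\qquad\nabla^2L\succeq-2\lambda I .$$
Thm. 3 gives $L\le H_{\rm bi}+C(\lambda+d^{-1/4})$. ∎

### C.4 Proof of Proposition 5

At the given point, all positions carry the same hidden state. Almost surely these states are nonzero and no preactivation vanishes, so $L$ is analytic nearby. Attention is uniform. Derivatives of the attention weights do not contribute to the Jacobian, because they sum to zero and multiply equal values. So $Dz_n[U]=\sum_jJ_jU(M^jx)_n$, now with $A_k=W_2^kD_kW_1^k$, where $D_k$ is the diagonal matrix of ReLU gates.

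Let $z$ be the common final state, and change variables to $b'=b+E^\top z$. Then $\mathrm{logit}_n=b'+E^\top(z_n-z)$. The Hessian in $(E,b')$ is block diagonal, with blocks (5) and $\operatorname{diag}\boldsymbol\pi-\boldsymbol\pi\boldsymbol\pi^\top$. Identity (6) still holds. As in App. C.1, the point is a local minimum if (5) is positive definite, and a strict saddle if (5) has a negative eigenvalue.

It remains to identify the law of $J$. The matrix $A_k$ is the sum, over active units, of the outer product of the unit's outgoing and incoming weights. Flipping the signs of both vectors preserves this product and flips the gate. So, given the earlier sublayers, $A_k$ is a product of independent Gaussian matrices with inner dimension $r_k\sim\mathrm{Bin}(md,\frac12)$. This law does not depend on the earlier sublayers, so the $A_k$ are independent.

Given $r_k$, the matrix $A_k$ has the law of a constant multiple of $G(X^\top X/d)^{1/2}$. Here $G$ is $d\times d$ with $\mathcal N(0,1/d)$ entries, and $X$ is an independent $r_k\times d$ standard Gaussian matrix. The eigenvectors of $X^\top X$ can be taken Haar distributed and independent of its eigenvalues. Since $r_k/d\to m/2\ge1$, the ordered eigenvalues of $X^\top X/d$ converge uniformly to the Marchenko–Pastur quantiles.

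We can therefore couple $A_k$, with operator-norm error $o(1)$, to the product with inner dimension exactly $md/2$. That product has entry variance $s_1^2s_2^2/(2d)$. Thm. 1, with $v=s_1^2s_2^2/2$ and $m/2$ in place of $m$, decides the sign of (5). ∎
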